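# Adaptive Importance Sampling with an Unconstrained Multivariate t Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Berger proved that Adaptive Importance Sampling (AIS) is consistent and asymptotically normal, assuming among other things that one constant bounds all the weights. They noted that this typically fails for the unconstrained multivariate $t$ family. The assumption is removed here for that family. The location and the full scale matrix are matched to the pooled weighted moments, with no projection, ridge or defensive mixture. The dimension $p$, the degrees of freedom, the starting values and the stage sizes are arbitrary, except that the first stage has more than $p$ draws. The target density is assumed to be bounded, and locally bounded away from zero. It must either have a power tail of order greater than $p+2$, or decay faster than every power and satisfy a weak local regularity condition. The parameters then converge almost surely, AIS is strongly consistent for every integrable function, and it is asymptotically normal whenever the limiting variance is finite.

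## 1 Introduction

### 1.1 Adaptive Importance Sampling

Posterior moments and probabilities, like many other quantities in statistics, are ratios

$$E\varphi=\frac{\int\varphi(\theta)f(\theta)\,d\theta}{\int f(\theta)\,d\theta},\qquad\theta\in R^p.\tag{1}$$

Importance sampling estimates (1) by averaging $\varphi$ over draws from a density $g$, the importance function, with weights $w=f/g$. The AIS scheme of Oh and Berger (1989) draws in stages. After each stage it refits $g$ within a parametric family $\mathcal G$, using the weighted moments of all draws made so far. In both of their examples $\mathcal G$ is a multivariate $t$ family with free location and scale matrix.

### 1.2 The Bounded Weight Assumption

Theorem 3.1 of Oh and Berger gives strong consistency when $E\varphi^2<\infty$ and the weight functions of all stages are bounded by one constant (their Assumption III). Their Theorem 3.2 adds asymptotic normality, under a fourth moment and a restriction on the stage sizes.

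Over an unconstrained $t$ family there is no such bound, since the scale matrix can be very large or nearly singular. Oh and Berger point out this gap. They nevertheless recommend leaving $\mathcal G$ unconstrained and watching the parameters, and they expect consistency to hold under much weaker conditions.

The difficulty is one of feedback. A single large weight can make the weighted covariance matrix nearly singular, and the next importance function can then produce still larger weights. Later work avoids this by assuming a compact parameter set (Portier and Delyon (2018)), by truncating the recursion (Lapeyre and Lelong (2011)), or by changing the algorithm (Marin, Pudlo and Sedki (2019), Delyon and Portier (2021)). To our knowledge, convergence of the pooled scheme with an unconstrained scale matrix has not been proved before.

### 1.3 Preview of Results

Section 2 describes the algorithm and compares it with related schemes. Section 3.1 states the assumptions, which concern $f$ alone. They require that $f$ be bounded, be locally bounded away from zero, and have either a power tail of order above $p+2$ or a light, locally regular tail. Multimodal targets are allowed.

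Under these assumptions, section 3.2 shows that the parameters of the $t$ density can degenerate at most like a power of $\log n$ in $n$ draws. This is the main step. Section 3.3 deduces that the parameters converge and that AIS is consistent whenever $E|\varphi|<\infty$. Section 3.4 gives asymptotic normality when the limiting variance is finite, and treats a stopping rule. Limitations are discussed in section 4.

## 2 Unconstrained Adaptive Importance Sampling

The algorithm is unchanged when $f$ is multiplied by a constant, so we take $\int f=1$. Fix $\nu>0$ and $b>0$, and let $\mathcal G$ consist of the densities

$$g_{\mu,\Sigma}(\theta)\propto(\det\Sigma)^{-1/2}\Big(1+\frac{(\theta-\mu)'\Sigma^{-1}(\theta-\mu)}{b\nu}\Big)^{-(p+\nu)/2},\tag{2}$$

with $\mu\in R^p$ and $\Sigma$ positive definite. Oh and Berger's examples use $(\nu,b)=(1,.65)$ and $(7,.8609)$.

### 2.1 Algorithm

Number the draws consecutively as $\theta_1,\theta_2,\dots$, and let $q_i$ be the importance function from which $\theta_i$ is drawn. Stage $k$ has $n_k\ge1$ draws and ends at $n^{(k)}=n_1+\dots+n_k$. Define

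$$I_n(h)=\sum_{i=1}^n\frac{h(\theta_i)}{q_i(\theta_i)},\qquad Z_n=I_n(f),\qquad\hat E_n\varphi=\frac{I_n(\varphi f)}{Z_n},\tag{3}$$

$$\mu_n=\hat E_n\theta,\qquad\Sigma_n=\hat E_n(\theta\theta')-\mu_n\mu_n'.\tag{4}$$

**Stage 1.** Make a fixed number $n_1\ge p+1$ of independent draws from any member of $\mathcal G$.

**Stage $k\ge2$.** Choose a finite $n_k$, which may depend on the earlier draws. Make $n_k$ independent draws from $g_{\mu_n,\Sigma_n}$, where $n=n^{(k-1)}$.

When $f>0$, the matrix $\Sigma_n$ is almost surely positive definite for all $n\ge n_1$, so the algorithm is well defined.

### 2.2 A Stopping Rule

With $w_i=f(\theta_i)/q_i(\theta_i)$, Oh and Berger's variance estimate can be written as

$$\hat\sigma_n^2=\frac n{Z_n^2}\sum_{i=1}^nw_i^2\big(\varphi(\theta_i)-\hat E_n\varphi\big)^2.\tag{5}$$

Suppose relative accuracy $\varepsilon$ is wanted with probability $1-\eta$, and let $c(\eta)$ be the upper $\eta/2$ point of the standard normal distribution. Let $T_\varepsilon$ be the first stage end $n\ge1/\varepsilon$ at which

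$$c(\eta)^2\hat\sigma_n^2\le\varepsilon^2n(\hat E_n\varphi)^2.\tag{6}$$

This is their rule (21), with a minimum sample size added to prevent accidental early stopping.

### 2.3 Discussion and Comparison with Other Work

#### 2.3.1 Portier and Delyon's Theory

The closest results are those of Portier and Delyon (2018), who allow arbitrary stage sizes and list the $t$ moment update among their examples. Their general central limit theorem assumes that the conditional variances converge, and that conditional moments of an order above two stay bounded along the run. They verify this for a compact parameter set, under moment bounds uniform over that set. The results below require neither compactness nor any condition on the run. On the other hand, they are specific to the family (2).

#### 2.3.2 Schemes with a Different Update

Lapeyre and Lelong (2011) need only local moment conditions, but they either assume that the parameter is stable or obtain this by random truncations. Lemaire and Pagès (2010) dispense with truncation through a specially designed Robbins–Monro recursion for a translation or tilting parameter. Marin, Pudlo and Sedki (2019) allow an unbounded parameter set. Their update uses only the latest stage, and their almost sure result requires $\sum1/n_k<\infty$, which excludes stages of constant size. Delyon and Portier (2021) stabilize a kernel scheme by mixing in a fixed heavy-tailed density.

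#### 2.3.3 Sources of the Method

Vihola (2011) studied the analogous question of covariance collapse for the adaptive Metropolis algorithm. The plan of first bounding the growth of the parameters and then applying a strong law appears in Saksman and Vihola (2010). Dividing time at the doublings of a determinant is familiar from Abbasi-Yadkori, Pál and Szepesvári (2011). Once stability is known, the limit theorems follow by standard martingale arguments, applied one draw at a time as in Portier and Delyon (2018). The stopping rule is handled as in Anscombe (1952) and Glynn and Whitt (1992). The new ingredients are Lemma 3.2 and the induction in the proof of Theorem 3.1.

## 3 Convergence

### 3.1 Notation and Assumptions

Let $\mathcal F_n$ be generated by $\theta_1,\dots,\theta_n$. For integrable $h$, the process $I_n(h)-n\int h$ is a martingale. Put $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$. For a pair $(\mu,\Sigma)$, let $s^2$ be the smallest eigenvalue of $\Sigma$, and put

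$$r^2=1+|\mu|^2+\operatorname{tr}\Sigma,\qquad D=(\det\Sigma)^{1/2},\qquad y(\theta)=\Sigma^{-1/2}(\theta-\mu),$$

$$G(\theta)=D^{-1}\big(1+|y(\theta)|^2\big)^{-(p+\nu)/2}.$$

Thus $s\le r$ and $D\le r^p$. A subscript $n$ means that these are computed from $(\mu_n,\Sigma_n)$. For $h\ge0$, define

$$L_n(h)=\inf_{|e|=1,\ x\in R}I_n\big((e'\theta-x)^2h\big),\qquad L_n=L_n(f)=Z_ns_n^2.\tag{7}$$

The following assumptions are used.

**Assumption A:** $f$ is bounded, and is bounded away from zero on each compact set.

**Assumption B:** The limit $\beta=\lim_{|\theta|\to\infty}\log(1/f(\theta))/\log|\theta|$ exists, and $p+2<\beta\le\infty$.

**Assumption C** (required only if $\beta=\infty$): For each $\delta>0$ there is $c_\delta>0$ such that $f(\tilde\theta)\ge c_\delta f(\theta)^{1+\delta}$ whenever $|\tilde\theta-\theta|\le c_\delta f(\theta)^\delta$.

Under these assumptions $f$ has a mean $\mu^*$ and a positive definite covariance matrix $\Sigma^*$. Write $g^*=g_{\mu^*,\Sigma^*}$. The threshold $p+2$ is natural, since there is no covariance matrix when $\beta<p+2$. No relation between $\beta$ and $\nu$ is imposed, so the tails of $f$ may be heavier than those of every member of $\mathcal G$.

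*Example 1.* A finite mixture of multivariate $t$ densities, each with more than two degrees of freedom, satisfies the assumptions with $\beta<\infty$.

*Example 2.* Let $f=e^{-U}$, where $U$ is continuously differentiable, $U(\theta)/\log|\theta|\to\infty$, and $|\nabla U|\le C(1+|U|)^m$ for some $C$ and $m$. Each $f^\delta$ then has a bounded gradient. Hence $f(\tilde\theta)^\delta\ge f(\theta)^\delta/2$ within a distance proportional to $f(\theta)^\delta$, and Assumption C holds. This covers normal densities, and logistic and Poisson regression posteriors under normal priors. Assumption C passes to finite mixtures, by applying it to the largest component at $\theta$. In particular, the normal mixture in Oh and Berger's first example is covered.

The assumptions are also preserved when $f$ is multiplied by a measurable function lying between two positive constants.

### 3.2 Stability

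Let $\psi(\theta)=(1,\theta')'$ and $M_n=I_n(f\psi\psi')$. These matrices increase in the positive semidefinite order. Put $\tau_0=n_1$. Let $\tau_{j+1}$ be the first stage end $n>\tau_j$ at which $M_n\le2M_{\tau_j}$ fails, or $\infty$ if there is none. The draws with $\tau_j<i\le\tau_{j+1}$ form *epoch* $j$.

**Lemma 3.1** *There is $C_0=C_0(p,\nu,b)$ such that the following hold when $\tau_j<\infty$.*

(i) $\det M_{\tau_j}\ge2^j\det M_{\tau_0}$.

(ii) *At stage ends $n\in[\tau_j,\tau_{j+1})$, one has $r_n^2\le2r_{\tau_j}^2$ and $s_n^2\ge s_{\tau_j}^2/2$.*

(iii) *Throughout epoch $j$, one has $C_0^{-1}G_{\tau_j}\le q_i\le C_0G_{\tau_j}$.*

*Proof.* Relative to $M_{\tau_j}$, all eigenvalues of $M_{\tau_{j+1}}$ are at least 1 and one exceeds 2. This gives (i). At a stage end $n\in[\tau_j,\tau_{j+1})$ we have $M_{\tau_j}\le M_n\le2M_{\tau_j}$, and hence $Z_{\tau_j}\le Z_n\le2Z_{\tau_j}$. Part (ii) follows because $Z_nr_n^2=\operatorname{tr}M_n$ and $L_n$ is nondecreasing. Finally,

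$$\det M_n=Z_n^{p+1}D_n^2,\qquad Z_n\,\psi'M_n^{-1}\psi=1+|y_n|^2.$$

So $G_n/G_{\tau_j}$ lies between two positive constants, as does $g_{\mu_n,\Sigma_n}/G_n$. Every importance function in epoch $j$ is computed at such a stage end, which gives (iii). □

The next lemma expresses the stabilizing effect of the $t$ tails. If a run of draws carries appreciable weight, then a comparable weight is spread around any chosen central point, over a distance which can be much larger than $s$. For a fixed $\kappa>0$, put

$$F_\ell(\theta)=(1+|\theta|/\ell)^{-p-\kappa},\qquad B=1+p+2p/\nu.$$

**Lemma 3.2** *Fix $(\mu,\Sigma)$. Form $I_n$ and $L_n(\cdot)$ from any adapted sequence of draws whose conditional densities satisfy $C_0^{-1}G\le q_i\le C_0G$. Let $\omega\ge2$, $N\ge2$, $R_0\ge1$ and $0<\ell\le\omega\rho$, and let $\theta^\circ$ satisfy $|y(\theta^\circ)|\le R_0$. Let $H$ be the closed ball with center $\theta^\circ$ and radius $\rho\sqrt p$, and put $d=\min(R_0s,\rho)$.*

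*Then, with probability at least $1-C\omega^{-1}\log N$, every $n\le N$ satisfies at least one of*

$$\text{(a)}\quad I_n(F_\ell)\le C\omega^{B+1}R_0^{p+\nu}D,$$

$$\text{(b)}\quad I_n(F_\ell)\le C\omega^BI_n(1_H)\quad\text{and}\quad d^2I_n(F_\ell)\le C\omega^BL_n(1_H).$$

*The constant $C$ depends only on $p,\nu,\kappa,C_0$.*

*Proof.* Rotate the coordinates so that $\Sigma$ is diagonal. For $R\ge R_0$ put

$$d_l=\min\big(R\sqrt{\Sigma_{ll}},\rho\big)\ge d,\qquad v(R)=\prod_{l=1}^pd_l,\qquad u(R)=\frac{v(R)}{DR^{p+\nu}}.$$

The ratio $v(R)/R^p$ is nonincreasing and at most $D$. So $u$ is continuous, is at most 1, and decreases strictly to zero. Let $t_0=\omega/u(R_0)\ge2$. Fix a real $t\ge t_0$, define $R\ge R_0$ by $tu(R)=\omega$, and write $u,v$ for the values at this $R$.

*Lower bound.* For $\xi\in\{-1,1\}^p$ consider the box

$$Q_\xi=\{\theta:\ d_l/2\le\xi_l(\theta-\theta^\circ)_l\le d_l\text{ for all }l\}\subset H.$$

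Its volume is $2^{-p}v$. On it $|y|\le(1+\sqrt p)R$, so $1/q_i\le Cv/u$. The terms of $I_n(1_{Q_\xi})$ therefore have conditional mean $2^{-p}v$ and conditional variance at most $Cv^2/u$. By Chebyshev's inequality, except with probability $C/(tu)=C/\omega$,

$$I_{\lfloor t\rfloor}(1_{Q_\xi})\ge2^{-p-2}tv\quad\text{for every }\xi.$$

Given a unit vector $e$, choose $\xi$ with all $\xi_le_l\ge0$. Then $e'(\theta-\theta^\circ)$ is at least $d/2$ on $Q_\xi$ and at most $-d/2$ on $Q_{-\xi}$. For any $x$, it follows that $|e'\theta-x|\ge d/2$ on one of these two boxes. Hence

$$I_n(1_H)\ge2^{-p-2}tv,\qquad L_n(1_H)\ge2^{-p-4}d^2tv\qquad(n\ge t).\tag{8}$$

*Upper bound.* For $a>0$, let $V(a)=\{|y|\le aR,\ |\theta|\le a\rho\}$. Its projection on the $l$th axis has length at most $2ad_l$, so its volume is at most $(2a)^pv$. Put $a_m=2^m\omega^{1+2/\nu}$ for $m\ge0$, and

$$S=\{\theta:\ |y|\le R\max(a_0,|\theta|/\rho)\}.$$

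A point outside $S$ has $a_mR<|y|\le a_{m+1}R$ for some $m\ge0$. It then lies in $V(a_{m+1})$ and has $G\le(u/v)a_m^{-p-\nu}$. Summing over $m$ gives

$$\int_{S^c}G\le Cua_0^{-\nu}\le Cu\omega^{-2}.$$

So the first $\lfloor2t\rfloor$ draws all lie in $S$, except with probability $C/\omega$.

A point of $S$ with $|\theta|\le a_0\rho$ lies in $V(a_0)$. A point of $S$ with $a_m\rho<|\theta|\le a_{m+1}\rho$ lies in $V(a_{m+1})$, and has $F_\ell\le2^{-m(p+\kappa)}$ because $\ell\le a_0\rho$. Hence $\int_SF_\ell\le Ca_0^pv$. Markov's inequality for $I_{\lfloor2t\rfloor}(F_\ell1_S)$ now shows that, except with probability $C/\omega$,

$$I_n(F_\ell)\le C\omega a_0^ptv=C\omega^Btv\qquad(n\le2t).\tag{9}$$

Apply (8) and (9) with $t=t_0$ and with each $t=2^mt_0\le N$. There are at most $1+\log_2N$ such values. If $n<t_0$, then (9) gives (a), since $t_0v(R_0)=\omega DR_0^{p+\nu}$. Otherwise $t\le n<2t$ for one of these values, and (8) and (9) give (b). □

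**Theorem 3.1** *Suppose Assumptions A–C hold. There are $\gamma_0>0$, depending only on $p,\nu,\beta$, and an almost surely finite $\mathcal F_{n_1}$-measurable $C$, such that for all $N\ge2$ and $K\ge1$,*

$$P\big(r_n+s_n^{-1}>K\text{ at some stage end }n\le N\ \big|\ \mathcal F_{n_1}\big)\le C(\log N)^2K^{-\gamma_0}.\tag{10}$$

*The same $C$ serves for every rule for choosing $n_2,n_3,\dots$.*

*Proof.* See the appendix. □

### 3.3 Consistency

**Theorem 3.2** *Suppose Assumptions A–C hold. Then, as $n\to\infty$:*

a) *$(\mu_n,\Sigma_n)\to(\mu^*,\Sigma^*)$ and $\sup_\theta|q_n(\theta)/g^*(\theta)-1|\to0$ almost surely;*

b) *$\hat E_n\varphi\to E\varphi$ almost surely, for each $\varphi$ with $E|\varphi|<\infty$.*

*Proof.* See the appendix. □

If the tails of $f$ are no heavier than those of $\mathcal G$, the bounded weight assumption becomes a conclusion, with a random bound.

**Corollary 3.1** *Suppose Assumptions A–C hold and $f/g$ is bounded for one $g\in\mathcal G$. Then $\sup_i\sup_\theta f(\theta)/q_i(\theta)<\infty$ almost surely.*

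*Proof.* The ratio of any two members of $\mathcal G$ is bounded. Apply Theorem 3.2 a). □

### 3.4 Approximate Normality

For scalar $\varphi$ with $E|\varphi|<\infty$, let $\sigma^2=\int(\varphi-E\varphi)^2f^2/g^*$. This is the asymptotic variance of ordinary importance sampling from the unknown density $g^*$.

**Theorem 3.3** *Suppose Assumptions A–C hold.*

a) *If $\sigma^2<\infty$, then $\sqrt n(\hat E_n\varphi-E\varphi)\xrightarrow{d}N(0,\sigma^2)$. In particular, this holds along $n=n^{(k)}$ for any nonrandom stage sizes.*

b) *If $\int(1+\varphi^2)f^2/g^*<\infty$, then $\hat\sigma_n^2\to\sigma^2$ almost surely.*

**Corollary 3.2** *In the setting of Theorem 3.3 b), suppose that $\sigma>0$, $E\varphi\ne0$, and $n_k/n^{(k)}\to0$ almost surely. Then*

$$P\big(|\hat E_{T_\varepsilon}\varphi-E\varphi|\le\varepsilon|E\varphi|\big)\to1-\eta\qquad\text{as }\varepsilon\to0.$$

*Proofs.* See the appendix. □

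## 4 Conclusions and Generalizations

For the $t$ family and targets satisfying Assumptions A–C, the constraints which Oh and Berger advised against are not needed for convergence. The parameters stabilize by themselves, even with one draw in each stage after the first. The asymptotic variance is the same as if the moments of $f$ had been known at the start.

The light-tailed case extends slightly. Its proof uses a single $\delta=\delta(p,\nu)$. Besides Assumption A, it needs only Assumption C for that $\delta$ and the bound $f\le C\langle\theta\rangle^{-p-1-2/\delta}$. The limit in Assumption B need not then exist.

Normal importance functions are not covered, since both lemmas rely on polynomial tails. Neither are targets with bounded support, or general heavy tails whose order varies with direction. We do not know whether Assumption C can be dropped. Finally, the exponent $\gamma_0$ given by the proof is small, so (10) is not a practical guide to sample sizes.

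## APPENDIX

### Proof of Theorem 3.1

Condition on $\mathcal F_{n_1}$. Positive constants $C,c$ may depend on $f,p,\nu,b$ and the first stage, but not on $K$, $N$, the epoch, or the later stage sizes. We take $K$ large, with a threshold of the same kind. Put $\omega=K^\gamma$, where $\gamma\in(0,1]$ is small. All restrictions on $\gamma$ below involve only $p,\nu,\beta$. Define

$$\begin{aligned}
&\kappa=1,&&\alpha=1,&&X_n=I_n(F_1)&&\text{if }\beta=\infty,\\
&\kappa=(\beta-p-2)/2,&&\alpha=2/\beta,&&X_n=I_n(\langle\theta\rangle^2f)=Z_nr_n^2&&\text{if }\beta<\infty.
\end{aligned}$$

The aim is to maintain, at the beginning of each epoch, the inequality

$$X\le2KL^\alpha Z^{1-\alpha}=2KZs^{2\alpha}.\tag{11}$$

Consider epoch $j$. Symbols without a time subscript refer to time $\tau_j$, and $\Delta$ denotes the increment over the epoch, when it is finite. Put

$$\lambda=\Delta L+\omega^{-2},\qquad z=\Delta Z+\omega^{-2}.$$

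By Lemma 3.1(iii), Lemma 3.2 applies conditionally on $\mathcal F_{\tau_j}$ to the draws of the epoch, continued beyond $\tau_{j+1}$ by auxiliary independent draws from $g_{\mu,\Sigma}$. Its conclusion is simultaneous in $n\le N$. It therefore holds for the random length of the epoch when $\tau_{j+1}\le N$.

An infimum of sums is at least the sum of the infima. So $\Delta L$ is at least the value of $L(f)$ computed from the epoch alone. With $W=\Delta I(F_\ell)$ and $f_H=\inf_Hf$, alternative (b) of Lemma 3.2 thus implies

$$f_HW\le C\omega^Bz,\qquad d^2f_HW\le C\omega^B\lambda.\tag{12}$$

**i. Claim:** Suppose (11) holds at $\tau_j$. Then $r+s^{-1}\le CK^A$, where $A$ depends only on $\beta$. Moreover, $\theta^\circ,\ell,\rho,R_0$ in Lemma 3.2 can be chosen, measurably with respect to $\mathcal F_{\tau_j}$, so that each of (a) and (b) implies

$$\Delta X\le K\lambda^\alpha z^{1-\alpha}.\tag{13}$$

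**Proof when $\beta=\infty$.** Let $\delta=\gamma/(p+5)$. Assumptions A and B give $\langle\theta\rangle^{2/\delta}f\le CF_1$. By Jensen's inequality and (11),

$$r^{2/\delta}\le CX/Z\le CKs^2\le CKr^2.$$

Since $r\ge1$ and $\delta\le1/2$, it follows that

$$r\le CK^\delta\le\omega,\qquad X/Z\le CK^2,\qquad s^{-2}\le CK.\tag{14}$$

This proves the first assertion. We take $\ell=1$, so that $W=\Delta X$, and we will always have $R_0\le\omega^{B+4}$. For small $\gamma$, alternative (a) then gives

$$\Delta X\le C\omega^{B+1+(B+4)(p+\nu)+p}\le K\omega^{-2}\le K\lambda.$$

The remaining choices, and alternative (b), depend on the size of $s$.

*Case 1: $s>\omega^{-B-3}$.* Take $\theta^\circ=0$, $\rho=1$ and $R_0=\omega^{B+4}$. Then $|y(0)|\le r/s\le R_0$, $d=1$ and $f_H\ge c$. By (12), $\Delta X\le C\omega^B\lambda\le K\lambda$.

*Case 2: $s\le\omega^{-B-3}$.* Give the past draws probabilities $w_i/Z$. Under this distribution $|y|^2$ has mean $p$, and $F_1/f$ has mean $X/Z$. By Markov's inequality, some past draw satisfies both $|y|^2\le3p$ and $F_1/f\le3X/Z$. Let $\theta^\circ$ be the first such draw. Then $|\theta^\circ|\le Cr$, so (14) gives

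$$f(\theta^\circ)\ge cK^{-(p+1)\delta}Z/X\ge cK^{-3}.$$

By Assumption C, $f\ge cK^{-(p+4)\delta}Z/X$ within distance $cK^{-3\delta}$ of $\theta^\circ$.

Take $\rho=1/\omega$ and $R_0=\omega^{B+2}$. Since $(p+4)\delta<\gamma$, we have $f_H\ge Z/(\omega X)$ for large $K$. Also $|y(\theta^\circ)|\le R_0$ and $d=R_0s$. Now (12) and (11) give

$$\Delta X\le\frac{C\omega^{B+1}}{R_0^2}\,\frac X{Zs^2}\,\lambda\le C\omega^{-B-3}K\lambda\le K\lambda.$$

**Proof when $\beta<\infty$.** Here (11) reads $r^2\le2Ks^{2\alpha}$. Since $s\le r$, $r\ge1$ and $\beta>3$,

$$r\le CK^{\beta/(2\beta-4)}\le CK^{3/2},\qquad s^{-1}\le CK^{\beta/4}.\tag{15}$$

This proves the first assertion. Let $\delta=\min(\kappa,\gamma/2)$. By Assumptions A and B,

$$c\langle\theta\rangle^{-\beta-\delta}\le f(\theta)\le C\langle\theta\rangle^{-\beta+\delta}.\tag{16}$$

Take $R_0=\omega^{(B+2)/\alpha}$, and choose the other parameters as follows.

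*Case 1: $R_0s>r$.* Take $\theta^\circ=0$ and $\rho=\ell=\min(r,\sqrt K)$. Then $|y(0)|\le r/s<R_0$ and $d=\ell$.

*Case 2: $R_0s\le r$.* Take $\theta^\circ=\mu$ and $\rho=\ell=r$. Then $d=R_0s$.

In both cases $1\le\ell\le r$, so $\ell^\delta\le C\omega^{3/4}$ by (15). Also $\langle\theta\rangle\le C\ell$ on $H$. For large $K$, (16) therefore gives $f_H\ge\ell^{-\beta}/\omega$. Using $\beta-2-\delta\ge p+\kappa$, it also gives

$$\langle\theta\rangle^\beta f\le\omega F_\ell\ \text{ on }\{\langle\theta\rangle\le\ell\},\qquad\langle\theta\rangle^2f\le\omega\ell^{2-\beta}F_\ell\ \text{ on }\{\langle\theta\rangle>\ell\}.$$

On the first set write $\langle\theta\rangle^2f=(\langle\theta\rangle^\beta f)^\alpha f^{1-\alpha}$ and apply Hölder's inequality to the sum over the epoch. Adding the draws in the second set yields

$$\Delta X\le\omega W^\alpha z^{1-\alpha}+\omega\ell^{2-\beta}W.\tag{17}$$

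Suppose (b) holds. By (12),

$$W\le C\omega^{B+1}\ell^\beta z,\qquad W\le C\omega^{B+1}\ell^\beta d^{-2}\lambda.$$

Since $\beta(1-\alpha)=\beta-2$, the first bound gives $\ell^{2-\beta}W\le C\omega^{B+1}W^\alpha z^{1-\alpha}$. Substituting this in (17), and then using the second bound, gives

$$\Delta X\le C\omega^{2B+3}\,\ell^2d^{-2\alpha}\,\lambda^\alpha z^{1-\alpha}.$$

In Case 1, $\ell^2d^{-2\alpha}=\ell^{2-2\alpha}\le K^{1-\alpha}$, and (13) follows if $\gamma(2B+4)\le\alpha$. In Case 2,

$$\ell^2d^{-2\alpha}=r^2s^{-2\alpha}R_0^{-2\alpha}\le2K\omega^{-2B-4},$$

and (13) again follows.

Suppose instead that (a) holds. Then $W\le\Omega r^p$, where $\Omega=C\omega^{B+1}R_0^{p+\nu}\ge1$. Put $\zeta=p/(\beta-2)<1$. By (15), $r^{p\alpha}\le CK^\zeta$. Also $\ell^{2-\beta}r^p\le CK^\zeta$: the left side is at most 1 if $\ell=r$, and at most $CK^{\zeta+(p+2-\beta)/2}$ if $\ell=\sqrt K$. Since $\lambda,z\ge\omega^{-2}$, (17) gives

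$$\Delta X\le C\omega\Omega K^\zeta(z^{1-\alpha}+1)\le C\omega^3\Omega K^\zeta\lambda^\alpha z^{1-\alpha}.$$

Up to a constant, $\omega^3\Omega$ is a fixed power of $\omega$. So (13) holds for small $\gamma$, and Claim i is proved. □

**ii. Claim:** Let $P_j$ be the statement

$$X_{\tau_j}\le K(L_{\tau_j}+j\omega^{-2})^\alpha(Z_{\tau_j}+j\omega^{-2})^{1-\alpha}.$$

Then $P_0$ holds. For $j\le\omega$, the statement $P_j$ implies (11) at $\tau_j$, and

$$P(\tau_{j+1}\le N,\ P_j\text{ holds},\ P_{j+1}\text{ fails})\le C\omega^{-1}\log N.$$

**Proof:** For large $K$, $P_0$ holds and $\omega^{-1}\le\min(L_{\tau_0},Z_{\tau_0})$. Since $L_n$ and $Z_n$ are nondecreasing, $P_j$ then implies (11) for $j\le\omega$. Hölder's inequality gives, for positive $x_1,x_2$,

$$x_1^\alpha x_2^{1-\alpha}+\lambda^\alpha z^{1-\alpha}\le(x_1+\lambda)^\alpha(x_2+z)^{1-\alpha}.$$

Hence $P_j$ and (13) together imply $P_{j+1}$. Apply Claim i and Lemma 3.2. □

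**iii. Conclusion.** We show that $r_n+s_n^{-1}\le CK^A$ at all stage ends $n\le N$, except with probability $C(\log N)^2\omega^{-1/2}$. We may assume $N\ge n_1$ and $\omega\ge(\log N)^4$, since otherwise there is nothing to prove.

By Markov's inequality, except with probability $1/\omega$,

$$\operatorname{tr}M_N\le\operatorname{tr}M_{\tau_0}+\omega N\int\langle\theta\rangle^2f.$$

Since $\det M_N\le(\operatorname{tr}M_N)^{p+1}$, Lemma 3.1(i) then gives $\tau_J>N$ for a fixed integer $J\le C\log(\omega N)$. For large $K$ we have $J\le\omega$. By Claim ii, (11) holds at every $\tau_j\le N$, except with probability

$$\omega^{-1}+CJ\omega^{-1}\log N\le C(\log N)^2\omega^{-1/2}.$$

Claim i and Lemma 3.1(ii) give the stated bound at all stage ends $n\le N$. Renaming $CK^A$ as $K$ proves (10) for large $K$, with $\gamma_0=\gamma/(2A)$. Enlarging $C$ covers all $K\ge1$. □

### Proof of Theorem 3.2

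We use Chow's strong law (Hall and Heyde (1980, Thm 2.18)). If $Y_i$ are martingale differences and $1\le a\le2$, then $n^{-1}\sum_{i\le n}Y_i\to0$ almost surely on the event

$$\sum_ii^{-a}\,\mathbb E(|Y_i|^a\mid\mathcal F_{i-1})<\infty.$$

Here $\mathbb E$ is expectation over the draws. In this proof, $C$ may be any almost surely finite random variable.

**a)** Apply (10) with $N=2^m$ and $K=m^{4/\gamma_0}$. By the Borel–Cantelli lemma, almost surely $r_n+s_n^{-1}\le C(\log n)^{4/\gamma_0}$ at all stage ends. Now $D\le r^p$ and $1+|y|^2\le5(r/s)^2\langle\theta\rangle^2$. So, for some constant $A'$,

$$1/q_i(\theta)\le C(\log(i+1))^{A'}\langle\theta\rangle^{p+\nu}\quad\text{for all }i,\theta.$$

Let $h$ be an entry of $f\psi\psi'$. Then $|h|\le C\langle\theta\rangle^{-p-\kappa}$, with $\kappa$ as in the preceding proof. For $\delta=\min(1,\kappa/\nu)$,

$$\mathbb E\Big(\Big|\frac{h(\theta_i)}{q_i(\theta_i)}\Big|^{1+\delta}\,\Big|\,\mathcal F_{i-1}\Big)=\int\frac{|h|^{1+\delta}}{q_i^\delta}\le C(\log(i+1))^{A'\delta}\int\langle\theta\rangle^{-p-\kappa\delta}d\theta.$$

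Chow's law with $a=1+\delta$ gives $M_n/n\to\int f\psi\psi'$ almost surely. Hence $Z_n/n\to1$ and $(\mu_n,\Sigma_n)\to(\mu^*,\Sigma^*)$.

The ratio of the quadratic polynomials in (2), at $(\mu_n,\Sigma_n)$ and at $(\mu^*,\Sigma^*)$, then tends to 1 uniformly in $\theta$. Therefore $q_n/g^*\to1$ uniformly.

**b)** By a), almost surely $C^{-1}g^*\le q_i\le Cg^*$ for all $i$. Let $h$ be any integrable function, and let $A_i=\{|h|\le ig^*\}$. Then

$$\sum_iP(\theta_i\notin A_i\mid\mathcal F_{i-1})\le C\sum_i\int_{A_i^c}g^*\le C\int|h|,$$

$$\sum_ii^{-2}\int_{A_i}\frac{h^2}{q_i}\le C\sum_ii^{-2}\int_{A_i}\frac{h^2}{g^*}\le2C\int|h|.$$

By the first bound and the conditional Borel–Cantelli lemma, $\theta_i\in A_i$ for all large $i$. By the second, Chow's law with $a=2$ applies to the variables $(h1_{A_i}/q_i)(\theta_i)$, centered at their conditional means $\int_{A_i}h$. These means tend to $\int h$. Thus

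$$I_n(h)/n\to\int h\quad\text{almost surely.}\tag{18}$$

Take $h=\varphi f$ and divide by $Z_n/n$. □

### Proof of Theorem 3.3

**a)** Let $h=(\varphi-E\varphi)f$, and put

$$Y_i=\frac{h(\theta_i)}{q_i(\theta_i)}\,1\{q_i\ge g^*/2\text{ everywhere}\}.$$

The indicator is $\mathcal F_{i-1}$-measurable, and by Theorem 3.2 it almost surely equals 1 for all large $i$. The $Y_i$ are martingale differences. Their conditional variances are at most $2\sigma^2$ and tend to $\sigma^2$ almost surely. For every $x>0$,

$$\frac1n\sum_{i\le n}\mathbb E\big(Y_i^21\{|Y_i|>x\sqrt n\}\mid\mathcal F_{i-1}\big)\le2\int\frac{h^2}{g^*}1\{2|h|>x\sqrt n\,g^*\}\to0.$$

Convergence of the averaged conditional variances and this Lindeberg condition are the hypotheses of the martingale central limit theorem (Hall and Heyde (1980, Cor. 3.1)). Hence $n^{-1/2}\sum_{i\le n}Y_i\xrightarrow{d}N(0,\sigma^2)$.

Almost surely, $I_n(h)-\sum_{i\le n}Y_i$ is eventually constant and $Z_n/n\to1$. Since $\hat E_n\varphi-E\varphi=I_n(h)/Z_n$, part a) follows.

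**b)** Let $h=\varphi^mf^2$ with $m\in\{0,1,2\}$. Apply (18) to $h/g^*$ and $|h|/g^*$, and use the uniform convergence $g^*/q_i\to1$. This gives

$$\frac1n\sum_{i\le n}w_i^2\varphi(\theta_i)^m\to\int\frac{\varphi^mf^2}{g^*}\quad\text{almost surely.}$$

Expand the square in (5), and use $Z_n/n\to1$ and $\hat E_n\varphi\to E\varphi$. □

### Proof of Corollary 3.2

Let $n_\varepsilon=\lceil c(\eta)^2\sigma^2/(\varepsilon E\varphi)^2\rceil$. Almost surely $\hat\sigma_n^2/(\hat E_n\varphi)^2\to\sigma^2/(E\varphi)^2>0$, and the ratio of consecutive stage ends tends to 1. Since $T_\varepsilon\ge1/\varepsilon$, rule (6) gives $T_\varepsilon/n_\varepsilon\to1$ almost surely.

Let $S_n=\sum_{i\le n}Y_i$, with $Y_i$ as above. For $0<\delta<1$ and $x>0$, the martingale maximal inequality gives

$$P\Big(\max_{|n-n_\varepsilon|\le\delta n_\varepsilon}|S_n-S_{n_\varepsilon}|>x\sqrt{n_\varepsilon}\Big)\le\frac{16\delta\sigma^2}{x^2}.$$

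Hence $(S_{T_\varepsilon}-S_{n_\varepsilon})/\sqrt{n_\varepsilon}\to0$ in probability. As in the proof of Theorem 3.3 a), it follows that $\sqrt{T_\varepsilon}(\hat E_{T_\varepsilon}\varphi-E\varphi)\xrightarrow{d}N(0,\sigma^2)$. Finally, $\varepsilon|E\varphi|\sqrt{T_\varepsilon}\to c(\eta)\sigma$ almost surely, which gives the result. □

## References

[1] Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011), Improved Algorithms for Linear Stochastic Bandits, *Advances in Neural Information Processing Systems*, **24**.

[2] Anscombe, F.J. (1952), Large-Sample Theory of Sequential Estimation, *Proc. Cambridge Philos. Soc.*, **48**, 600–607.

[3] Delyon, B. and Portier, F. (2021), Safe Adaptive Importance Sampling: A Mixture Approach, *Ann. Statist.*, **49**, 885–917.

[4] Glynn, P.W. and Whitt, W. (1992), The Asymptotic Validity of Sequential Stopping Rules for Stochastic Simulations, *Ann. Appl. Probab.*, **2**, 180–198.

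[5] Hall, P. and Heyde, C.C. (1980), Martingale Limit Theory and Its Application, *Academic Press, New York*.

[6] Lapeyre, B. and Lelong, J. (2011), A Framework for Adaptive Monte Carlo Procedures, *Monte Carlo Methods Appl.*, **17**, 77–98.

[7] Lemaire, V. and Pagès, G. (2010), Unconstrained Recursive Importance Sampling, *Ann. Appl. Probab.*, **20**, 1029–1067.

[8] Marin, J.-M., Pudlo, P. and Sedki, M. (2019), Consistency of Adaptive Importance Sampling and Recycling Schemes, *Bernoulli*, **25**, 1977–1998.

[9] Oh, M.-S. and Berger, J.O. (1989), Adaptive Importance Sampling in Monte Carlo Integration, *Technical Report 89-19C, Purdue University*. Journal version: *J. Statist. Comput. Simul.*, **41** (1992), 143–168.

[10] Portier, F. and Delyon, B. (2018), Asymptotic Optimality of Adaptive Importance Sampling, *Advances in Neural Information Processing Systems*, **31**.

[11] Saksman, E. and Vihola, M. (2010), On the Ergodicity of the Adaptive Metropolis Algorithm on Unbounded Domains, *Ann. Appl. Probab.*, **20**, 2178–2203.

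[12] Vihola, M. (2011), Can the Adaptive Metropolis Algorithm Collapse Without the Covariance Lower Bound?, *Electron. J. Probab.*, **16**, 45–75.
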